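# Perfectly Private Genomic Count Queries Against Insiders and Without a Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study count queries on $K$ genomes drawn independently from a fixed, known prior. The answer must be exactly independent of all users' sensitive genotypes jointly. Jiang, Seif, Tandon and Li gave local and central mechanisms for this task. We determine the optimal error in two settings that lie between theirs. Let $p$ be the probability that a user matches the query given that user's sensitive genotypes, and let $\sigma_*^2=\operatorname{Var}p+\operatorname{Var}\sqrt{p(1-p)}$.

First, suppose privacy must hold against an analyst who knows the genomes of $t$ participants. For every $1\le t\le K-1$, the least mean squared error of a central mechanism is $(\sigma_*^2+o(1))K$. If $t\to\infty$, the least expected absolute error is $(\sigma_*+o(1))\sqrt{2K/\pi}$.

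Second, a single modular sum of $O(\log K)$-bit messages attains both errors with no curator and with any $t=o(K)$. Even when $t=0$, no one-round sum of independently generated $o(K/\log K)$-bit messages has a better leading constant. For some priors, $O(K)$-bit messages do.

## I. Introduction

A count query asks how many people in a cohort carry given genotypes at given locations. Locations in a genome are correlated, so the answer also carries information about locations that the participants wish to hide. Jiang, Seif, Tandon and Li [1] proposed removing this leakage completely. In their local model, each user releases a message independent of that user's sensitive genotypes. In their central model, a trusted server releases one answer independent of all the sensitive genotypes.

The central model makes two assumptions that the local model avoids. It needs a server that sees every genome. It also assumes that the analyst knows nobody's genome, since one user's randomness may be spent hiding another user's secret. This second assumption fails as soon as a participant reads the answer. Differential privacy, with which [1] compares its mechanisms, does not need it.

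We therefore ask: *how accurately can a count be released with perfect privacy when either assumption is dropped?* In place of the trusted server we allow secure aggregation, which reveals only the sum of the users' messages. Both questions lead to the same constant $\sigma_*$.

**Main Contributions:** Throughout, users are i.i.d. with a fixed, known prior.

1) We construct a perfectly private mechanism with mean squared error (MSE) $(\sigma_*^2+o(1))K$ and expected absolute error (EAE) $(\sigma_*+o(1))\sqrt{2K/\pi}$. Run by a server, it tolerates any number of insiders. Run as one modular sum of $O(\log K)$-bit messages, it tolerates $o(K)$ insiders. Whenever a match depends on the sensitive genotypes, its asymptotic EAE is smaller than that of the central mechanism of [1] by a factor of at least $\sqrt2$. This factor is unbounded over priors.

2) We prove that every mechanism that tolerates one insider has MSE at least $\sigma_*^2K$, for every $K$. In MSE, one insider thus costs as much as $K-1$ insiders to leading order. We also prove an EAE lower bound, which is asymptotically tight whenever the number of insiders tends to infinity.

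3) For one-round secure aggregation with $o(K/\log K)$-bit messages, we prove both asymptotic lower bounds with no insider at all. An example with $O(K)$-bit messages shows that this restriction is necessary up to the logarithm. A shuffler, in contrast, gives no advantage over the local model.

## II. Related Works

The closest work is [1]. Its lower bound concerns the error probability of one user's released bit. It gives no lower bound for general central mechanisms and does not treat insiders or secure aggregation. Ye et al. [2] release an entire sequence with perfect privacy. Rassouli et al. [3] require the output to be independent of each sample separately.

The closest random variable that is independent of a given secret is described by quantile couplings and Wasserstein barycenters [4], [5], [6]. Our two benchmarks in Proposition 1 are routine consequences of that viewpoint, and we claim no novelty for them. For conditionally Gaussian data, the barycenter formula of [4] standardizes the data within each secret class. Our mechanism starts from the same step, and $\sigma_*^2$ is the barycenter cost of Gaussians with the conditional means and variances of our data. The new points are that this cost is attainable with exact privacy for binary data, and that one insider forces it on every mechanism.

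Privacy against an analyst with specified side information is formalized by Pufferfish [7], and attribute privacy [8] applies it to correlated attributes. Our insider condition is a zero-leakage requirement of this kind.

Secure aggregation [9] and shuffling [10] are standard substitutes for a curator. With statistical security, a shuffler can emulate a modular sum [11]. Halevi et al. [12] study which functions a sum can encode, and separate perfect from statistical security. Bitansky et al. [13] give statistically secure encodings of all functions. Under exact independence we find a different picture: for short messages and suitable priors, shuffling, summation and a curator have three different error constants.

We borrow two classical ideas. Distinct characteristic functions can agree on an interval outside which a third one vanishes [14, Sec. XV.2a]. A small entropy increment under convolution implies approximate translation invariance [15].

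## III. Model Setup & Problem Statement

The genomes $\mathbf X_1,\dots,\mathbf X_K$ are i.i.d. Let $S_k$ be the genotypes of user $k$ at the sensitive locations $\mathcal S$. Let $A_k\in\{0,1\}$ indicate that user $k$ has the queried pattern at the locations $\mathcal L$, which may overlap $\mathcal S$. The count is $A=\sum_kA_k$, and $\mathbf S=(S_1,\dots,S_K)$. A set of users as a subscript denotes a subvector, and $S,S'$ are independent copies of $S_1$. We discard secret values of probability zero.

**Table I: List of symbols**

| Symbol | Meaning |
|---|---|
| $\rho_s$ | $\Pr(S=s)$ |
| $p_s,\ v_s$ | $\Pr(A_k=1\mid S_k=s)$, and $p_s(1-p_s)$ |
| $\bar p,\ \sigma_0^2$ | $E\,p_S$, and $\bar p(1-\bar p)$ |
| $c$ | $E\sqrt{v_S}$ |
| $\xi_k$ | $(A_k-p_{S_k})/\sqrt{v_{S_k}}$, or $0$ if $v_{S_k}=0$ |

The analyst sees an output $Z$ and computes a real answer $Y$ from it. We consider three kinds of mechanism.

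- In a *central* mechanism, $Z$ is any randomized function of all the genomes.
- In an *aggregation* mechanism, user $k$ computes a message $Z_k$ in a finite abelian group $G$ from $\mathbf X_k$ and independent private randomness. The output is $Z=\sum_kZ_k$, and the message length is $\log_2|G|$. Users may follow different rules.
- In a *local* mechanism, the messages are generated independently in the same way, over any alphabet, and the analyst sees them all.

**Data Privacy:** A mechanism is *$t$-private* if
$$(Z,\mathbf X_J)\ \text{ is independent of }\ \mathbf S_{J^c}\qquad\text{for every set } J \text{ of at most } t \text{ users}.\tag{1}$$
We call the users in $J$ *insiders*. The case $t=0$ is the constraint of the central problem in [1, Sec. IV-B]. It implies the per-user condition [1, Eq. (2)]. Our lower bounds use the joint condition (1).

**Performance (Utility):** We use $\mathrm{EAE}=E|A-Y|$, as in [1], and $\mathrm{MSE}=E(A-Y)^2$. Limits are taken as $K\to\infty$, and constants may depend on the prior and the query. Define
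$$\sigma_{\rm cen}^2=\operatorname{Var}p_S,\qquad \sigma_*^2=\sigma_0^2-c^2=\operatorname{Var}p_S+\operatorname{Var}\sqrt{v_S},\qquad \sigma_{\rm loc}^2=\tfrac12E|p_S-p_{S'}|.$$
Then $\sigma_{\rm cen}\le\sigma_*\le\sigma_{\rm loc}$. For the second inequality, put $a=\sqrt{p_S(1-p_{S'})}$ and $b=\sqrt{p_{S'}(1-p_S)}$. We have $2\sigma_*^2=E(a-b)^2\le E|a^2-b^2|=2\sigma_{\rm loc}^2$.

## IV. Main Results

### A. Mechanism Design

A local message must have the same law under every secret. We equalize only its mean and variance. A rare correction then equalizes its characteristic function near zero, and a mask added to the sum erases all other frequencies.

Let $m\in\{1,\dots,K\}$ be the number of masks, and set
$$h=(m/K)^{1/3},\qquad M=\lceil1/h\rceil,\qquad\beta=h/M,\qquad q=2MK^2+1.$$
Write $\hat f(\theta)=\int f(x)e^{i\theta x}dx$, with a sum in place of the integral for functions on $\mathbb Z$. Fix real, even Schwartz functions $\kappa$ and $\psi$ such that:

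- $\hat\kappa=1$ on $[-1,1]$, and $\hat\kappa=0$ outside $[-2,2]$;
- $\psi\ge0$, $\int\psi=1$, and $\hat\psi=0$ outside $[-1,1]$.

For $\psi$, take the normalized square of the inverse transform of an even bump function supported in $[-\frac12,\frac12]$.

*Step 1: standardize.* Suppose $S_k=s$ and $v_s>0$. User $k$ rounds $M\xi_k$ to a neighboring integer at random and without bias. Given $s$, the result has second moment $M^2+r_s$ with $r_s\in[0,\frac14]$. The user adds an independent symmetric $\{-1,0,1\}$-valued variable of variance $1-r_s$ and calls the result $N_k$. If $v_s=0$, the user takes $N_k=\pm M\pm1$ with independent fair signs. In both cases,
$$E[N_k\mid S_k,A_k]=M\xi_k,\qquad E[N_k^2\mid S_k]=M^2+1,\qquad |N_k|=O(M).\tag{2}$$
Let $\alpha_s$ be the law of $N_k$ given $S_k=s$.

*Step 2: correct.* Fix a secret value $s_0$ and define, for $n\in\mathbb Z$,
$$e_s(n)=\sum_j\big(\alpha_{s_0}(j)-\alpha_s(j)\big)\,\beta\kappa\big(\beta(n-j)\big).$$
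Expand $\kappa$ about $\beta n$. The terms of order $0$, $1$ and $2$ cancel by (2), and $\beta|j|=O(h)$ throughout the sum. Since $\kappa'''$ decays rapidly, there is a constant $C>0$, independent of $K$ and $m$, such that
$$|e_s(n)|\le d(n):=Ch^3\beta(1+\beta|n|)^{-4}.\tag{3}$$
By (2) we also have $\sum_ne_s(n)=\sum_nn\,e_s(n)=0$. Put $\varepsilon=\sum_nd(n)$, so that $(d+e_s)/\varepsilon$ is a probability distribution.

With probability $1/(1+\varepsilon)$ the user sets $W_k=N_k$. Otherwise the user draws $W_k$ from $(d+e_s)/\varepsilon$. The law of $W_k$ given $S_k=s$ is therefore
$$w_s=(\alpha_s+e_s+d)/(1+\varepsilon).$$

*Step 3: mask and add.* Let $\nu(n)=\beta\psi(\beta n)$. Poisson summation gives $\hat\nu(\theta)=\hat\psi(\theta/\beta)$ for $|\theta|\le\pi$, so $\nu$ is a probability distribution on $\mathbb Z$. With independent masks $R_1,\dots,R_m\sim\nu$, the output is
$$Z=\sum_{k=1}^KW_k+\sum_{j=1}^mR_j\pmod q.$$
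The analyst represents $Z$ in $[-MK^2,MK^2]$. The answer $Y$ is a point of $\{0,\dots,K\}$ nearest to $K\bar p+cZ/M$.

In the central mechanism $\mathcal M_{\rm c}$, the server performs all the steps with $m=1$. In the aggregation mechanism $\mathcal M_t$, we take $m=t+1$, and each of the first $m$ users adds one mask to $W_k$ before sending it modulo $q$. The messages have at most $\frac73\log_2K+3$ bits.

**Theorem 1.** *The mechanism $\mathcal M_{\rm c}$ is $(K-1)$-private. For $0\le t\le K-1$, the mechanism $\mathcal M_t$ is $t$-private, even if the insiders also disclose their private randomness.*

*Proof.* Poisson summation gives $\sum_n\beta\kappa(\beta n)e^{i\theta n}=1$ for $|\theta|\le\beta$. On this interval $\hat e_s=\hat\alpha_{s_0}-\hat\alpha_s$, so
$$\hat w_s=(\hat\alpha_{s_0}+\hat d)/(1+\varepsilon)$$
does not depend on $s$.

Fix the insiders $J$. Let $T$ be the integer sum of the $W_k$ with $k\notin J$ and of the $m'\ge1$ masks that no insider holds. Given $\mathbf S_{J^c}$, its characteristic function is
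$$\hat\nu(\theta)^{m'}\prod_{k\notin J}\hat w_{S_k}(\theta).$$
This does not depend on the secrets for $|\theta|\le\beta$, and it vanishes for $\beta<|\theta|\le\pi$. Hence $T$ is independent of $\mathbf S_{J^c}$.

The insiders' genomes and randomness are independent of $(T,\mathbf S_{J^c})$. Together with $T$ they determine $Z$, which proves (1). ∎

**Theorem 2.** *Both $\mathcal M_{\rm c}$ and, for $t=o(K)$, $\mathcal M_t$ satisfy*
$$\mathrm{MSE}=(\sigma_*^2+o(1))K,\qquad \mathrm{EAE}=(\sigma_*+o(1))\sqrt{2K/\pi}.\tag{4}$$

The proof is in Appendix A.

### B. Lower Bound with Insiders

**Theorem 3.** *Let $1\le t\le K-1$. Every $t$-private central mechanism satisfies*
$$\mathrm{MSE}\ge\sigma_*^2K,\tag{5}$$
$$\mathrm{EAE}\ge\sigma_*\sqrt{2K/\pi}-\max\Big\{2,\ 4\sigma_0\sqrt{K/(t+1)}\Big\}.\tag{6}$$

*Proof of (5).* We may assume $EY^2<\infty$. By (1) with $J=\{k\}$, the quantity $E[Y\xi_k\mid\mathbf S]$ depends only on $S_k$. Call it $b_k(S_k)$.

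Fix $s$ with $v_s>0$ and condition on $\mathbf S=(s,\dots,s)$. Then $\xi_1,\dots,\xi_K$ are centered and orthonormal, and the law of $Y$ is unchanged. Bessel's inequality gives $\sum_kb_k(s)^2\le\operatorname{Var}Y$.

Since $Y$ is uncorrelated with $\sum_kp_{S_k}$, the Cauchy–Schwarz inequality gives
$$\operatorname{Cov}(A,Y)=\sum_s\rho_s\sqrt{v_s}\sum_kb_k(s)\le c\sqrt{K\operatorname{Var}Y}.$$
Therefore
$$\mathrm{MSE}\ge K\sigma_0^2-2c\sqrt{K\operatorname{Var}Y}+\operatorname{Var}Y\ge K(\sigma_0^2-c^2).\qquad∎$$

The bound (6) does not follow from (5), because the error need not be Gaussian. Appendix B proves it by running the mechanism under a tilted prior for the secrets. This bounds the characteristic function of the error.

**Remark 1.** Perfect privacy constrains every secret vector, including very unlikely ones, and both proofs use this. We make no claim about mechanisms whose leakage is only small on average.

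### C. Lower Bound for Secure Aggregation

A $0$-private aggregation mechanism need not be $1$-private, since one user may supply all the masking. When messages are short, however, we can set aside $o(K)$ users so that any fixed number of the remaining users learn almost nothing about the other remaining users. This brings back the insider bound.

**Theorem 4.** *Every sequence of $0$-private aggregation mechanisms with message length $o(K/\log K)$ satisfies*
$$\liminf\frac{\mathrm{MSE}}K\ge\sigma_*^2,\qquad\liminf\frac{\mathrm{EAE}}{\sqrt{2K/\pi}}\ge\sigma_*.$$

The restriction on length cannot be removed.

**Theorem 5.** *There are a prior, a query and a constant $\sigma<\sigma_*$ with the following property. For even $K$, a $0$-private aggregation mechanism over $\mathbb Z_{10}^{K/2}$ has $\mathrm{MSE}=\sigma^2K$ and $\mathrm{EAE}=(\sigma+o(1))\sqrt{2K/\pi}$.*

The proofs are in Appendices C and D. Theorems 1–4 combine as follows.

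**Corollary 1.**

*(a) Let $1\le t\le K-1$. The least MSE of a $t$-private central mechanism is given by (4). If $t\to\infty$, so is the least EAE.*

*(b) Let $0\le t=o(K)$ and $3\log_2K\le b=o(K/\log K)$. The least MSE and the least EAE of a $t$-private aggregation mechanism with messages of at most $b$ bits are both given by (4).*

### D. Comparison with Local and Centralized Mechanisms

In a *shuffle* mechanism, each user independently sends finitely many symbols from a finite alphabet, in one round. The analyst sees only the total histogram.

**Proposition 1.**

*(a) Every $0$-private local mechanism has $\mathrm{MSE}\ge\sigma_{\rm loc}^2K$ and $\mathrm{EAE}\ge(\sigma_{\rm loc}-o(1))\sqrt{2K/\pi}$.*

*(b) In a $0$-private shuffle mechanism, each user's own histogram is independent of that user's secret. Hence the bounds in (a) apply.*

*(c) Some $0$-private central mechanism satisfies (4) with $\sigma_{\rm cen}$ in place of $\sigma_*$.*

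The proof is in Appendix E.

**Illustrative Example.** Let $S$ be a fair bit and let $\eta>0$ be small.

*Case 1: a common pattern with weak linkage.* If $(p_0,p_1)=(\frac12-\eta,\frac12+\eta)$, then $\sigma_{\rm cen}^2=\sigma_*^2=\eta^2$ and $\sigma_{\rm loc}^2=\eta/2$. A modular sum asymptotically improves the MSE of every local or shuffle mechanism by a factor of at least $1/(2\eta)$.

*Case 2: a rare pattern.* If $(p_0,p_1)=(0,2\eta)$, then $\sigma_{\rm cen}^2=\eta^2$ and $\sigma_*^2=\eta/2$. A single insider asymptotically multiplies the optimal central MSE by at least $1/(2\eta)$.

**Remark 2.** Suppose $p_s$ is not constant. If $\mathcal L\cap\mathcal S=\emptyset$, the local mechanisms of [1] make one-sided errors, so their summed answer has EAE linear in $K$.

By [1, Thm. 5], the central mechanism of [1] has EAE
$$\sum_{a,y}|y-a|\,P_A(y)\Big[P_A(a)-\min_{\mathbf s}P_{A|\mathbf S}(a|\mathbf s)\Big].$$
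Comparing two constant vectors $\mathbf s$ with different $p_s$ shows that the minima have an exponentially small sum. The EAE is therefore $E|A-A'|-o(1)$, where $A'$ is an independent copy of $A$. This equals $(\sqrt2\sigma_0+o(1))\sqrt{2K/\pi}$. The ratio $\sqrt2\sigma_0/\sigma_*$ is at least $\sqrt2$, and it is unbounded in Case 1 as $\eta\to0$.

## V. Numerical Evaluation

We evaluate the constants in the Markov model of [1]. The first letter is uniform. Each later letter repeats its predecessor with probability $\phi$, and is otherwise uniform on the other three letters.

The first location is sensitive, and the query asks whether the next $\ell$ letters all equal T. Thus $p_s=\phi^\ell$ for $s=\mathrm T$, and $p_s=\phi^{\ell-1}(1-\phi)/3$ otherwise. Table II is computed from the formulas above. It shows limiting constants and does not describe small cohorts.

**Table II: Coefficients of $\sqrt{2K/\pi}$ in the EAE**

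| $\ell$ | $\phi$ | Central mechanism of [1] | $\sigma_{\rm loc}$ | $\sigma_*$ | $\sigma_{\rm cen}$ |
|---|---|---|---|---|---|
| 1 | 0.27 | 0.612 | 0.0707 | 0.0132 | 0.0115 |
| 1 | 0.50 | 0.612 | 0.250 | 0.155 | 0.144 |
| 1 | 0.95 | 0.612 | 0.418 | 0.406 | 0.404 |
| 4 | 0.27 | 0.099 | 0.0099 | 0.0016 | 0.00023 |
| 4 | 0.50 | 0.246 | 0.088 | 0.047 | 0.018 |

For the one-letter query, $\sigma_*$ is close to $\sigma_{\rm cen}$. For the longer and rarer pattern, all three constants are well separated.

## VI. Conclusion

For i.i.d. users with a known prior, protection against insiders and short-message secure aggregation lead to the same optimal MSE, $(\sigma_*^2+o(1))K$. One mechanism attains it in both settings.

Three questions remain open. For a fixed number of insiders, (6) does not determine the exact central EAE constant. We have not located the threshold in message length between $K/\log K$ and $K$. We also do not know whether long messages can reach $\sigma_{\rm cen}$.

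## Appendix A: Proof of Theorem 2

Here $m=o(K)$, so $h\to0$ and $M\to\infty$. Let $T=\sum_kW_k+\sum_jR_j$ be the sum over the integers. Then
$$A-K\bar p-\frac cMT=\sum_k\Big(A_k-\bar p-\frac cMN_k\Big)-\frac cM\Big(\sum_k(W_k-N_k)+\sum_jR_j\Big).\tag{7}$$

The terms of the first sum are i.i.d., centered and bounded uniformly in $K$. By (2), $\operatorname{Cov}(A_k,N_k/M)=E[A_k\xi_k]=c$. Each term therefore has variance
$$\sigma_0^2-2c^2+c^2(1+M^{-2})=\sigma_*^2+o(1).$$
By the central limit theorem and uniform integrability, the first sum has the second moment and the absolute moment stated in (4).

From (3), $\varepsilon=O(h^3)$ and $\sum_nn^2d(n)=O(h^3/\beta^2)=O(hM^2)$. Hence $E(W_k-N_k)^2=O(hM^2)$. These differences are independent, and they are centered because $d$ is even. The masks are centered, with variance $O(\beta^{-2})=O(M^2/h^2)$. So the last term of (7) has second moment
$$O(Kh+m/h^2)=O(Kh)=o(K).$$

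The same estimates give $ET^2=O(KM^2)$. Reduction modulo $q$ thus changes $T$ with probability $O(K^{-3})$, and the error is always at most $K$. Clipping to $[0,K]$ cannot increase the error, and rounding adds at most $\frac12$. This proves the upper bounds in (4).

The matching lower bounds follow from Theorem 3 for $\mathcal M_{\rm c}$ and from Theorem 4 for $\mathcal M_t$. Neither proof uses Theorem 2. ∎

## Appendix B: Proof of the Bound (6)

We prove a lemma that allows some leakage, because Appendix C needs it. Call $Y$ *$(t,\delta)$-private* if the following holds for all $|J|\le t$: changing the value of $\mathbf S_{J^c}$ changes the conditional law of $Y$ given $(\mathbf S,(A_k)_{k\in J})$ by at most $\delta$ in $L^1$ norm. Condition (1) implies $(t,0)$-privacy.

**Lemma 1.** *Let $Y$ be $(t,\delta)$-private. Let $0<\tau\le1$, $u=2\sin(\tau/2)$ and $\Lambda=2\sigma_0\sqrt{K/(t+1)}$. Then*
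$$\big|Ee^{i\tau(A-Y)}\big|\le e^{-K\sigma_*^2u^2/2}+2(\Lambda\tau)^{t+1}+2(2K+2)^t\delta.$$

*Proof.* Put $z=e^{i\tau}-1$ and $\omega=1+\bar pz$. Then $|z|=u\le\tau$ and $|\omega|^2=1-\sigma_0^2u^2$. Let $F=E[e^{-i\tau Y}\mid\mathbf S,A_1,\dots,A_K]$, regarded as a fixed function with $|F|\le1$. We have
$$Ee^{i\tau(A-Y)}=E\Big[F\prod_k\big(\omega+z(A_k-\bar p)\big)\Big].\tag{8}$$

Define a tilted prior by $\tilde\rho_s=\rho_s\sqrt{v_s}/c$, or $\tilde\rho=\rho$ if $c=0$. Let $\tilde E$ denote expectation when the secrets are i.i.d. with law $\tilde\rho$ and the $p_s$ are unchanged. Under $\tilde E$, the variables $c\xi_k$ are independent and centered, with variance $c^2$. By Cauchy–Schwarz,
$$\Big|\tilde E\Big[F\prod_k(\omega+zc\xi_k)\Big]\Big|\le\big(|\omega|^2+c^2u^2\big)^{K/2}\le e^{-K\sigma_*^2u^2/2}.\tag{9}$$

Expand the products in (8) and (9) over subsets $J$, with coefficients $\omega^{K-|J|}z^{|J|}$. We compare the two expansions.

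*Sets with $|J|\le t$.* For $I\subseteq J$, let $b_I(\mathbf s)=E[F\prod_{k\in I}\xi_k\mid\mathbf S=\mathbf s]$. This function is the same under both priors. Since $A_k-\bar p=\sqrt{v_{S_k}}\,\xi_k+(p_{S_k}-\bar p)$,
$$E\Big[F\prod_{k\in J}(A_k-\bar p)\Big]=\sum_{I\subseteq J}E\Big[b_I(\mathbf S)\prod_{k\in I}\sqrt{v_{S_k}}\prod_{k\in J\setminus I}(p_{S_k}-\bar p)\Big].$$

Let $b_I^0(\mathbf s_I)$ be the value of $b_I$ when all secrets outside $I$ are set to a fixed $s_0$. Privacy and $E[|\xi_k|\mid S_k]\le1$ give $|b_I-b_I^0|\le\delta$. Replace each $b_I$ by $b_I^0$, at a total cost of at most $2^t\delta$.

Every term with $I\ne J$ now contains an independent centered factor and vanishes. Since $\rho_s\sqrt{v_s}=c\tilde\rho_s$, the remaining term is $c^{|J|}\tilde E\,b_J^0(\mathbf S_J)$. This is within $\delta$ of $\tilde E[F\prod_{k\in J}c\xi_k]$.

There are at most $(K+1)^t$ such sets, and their coefficients have modulus at most one. Their total contributions to (8) and (9) thus differ by at most $2(2K+2)^t\delta$.

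*Sets with $|J|>t$.* In each expansion, the monomials are orthogonal under the corresponding prior. Since $c\le\sigma_0$, the sum of these terms has squared $L^2$ norm at most
$$\sum_{j>t}\binom Kj(1-\sigma_0^2u^2)^{K-j}(\sigma_0^2u^2)^j\le\binom K{t+1}(\sigma_0^2u^2)^{t+1}\le(\Lambda\tau)^{2(t+1)}.$$
The first inequality is a union bound for a binomial tail. The second uses $\binom Kj\le(4K/j)^j$. As $|F|\le1$, these sets contribute at most $(\Lambda\tau)^{t+1}$ to each of (8) and (9). ∎

For every real random variable $R$,
$$E|R|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}Ee^{i\tau R}}{\tau^2}\,d\tau,\tag{10}$$
and the integrand is nonnegative. Take $R=A-Y$, restrict the integral to $\tau\le\tau_0:=1/\max\{1,\Lambda\}$, and apply Lemma 1 with $\delta=0$. This gives
$$\mathrm{EAE}\ge\frac2\pi\int_0^{\tau_0}\frac{1-e^{-K\sigma_*^2u^2/2}}{\tau^2}\,d\tau-\frac4{\pi t\tau_0}.$$

For $0<y\le\frac12$ we have $(\sin y/y)^2\ge1-y^2/3\ge\cos y$. With $y=\tau/2$, this says $d\tau/\tau^2\ge du/u^2$. Also $u_0:=2\sin(\tau_0/2)\ge0.95\,\tau_0$.

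By (10) applied to a Gaussian, the first term is therefore at least $\sigma_*\sqrt{2K/\pi}-2/(\pi u_0)$. The total loss is at most
$$\Big(\frac2{0.95\,\pi}+\frac4\pi\Big)\frac1{\tau_0}<\frac2{\tau_0},$$
which proves (6). ∎

## Appendix C: Proof of Theorem 4

Let $\mu_k$ be the unconditional law of $Z_k$. For a set $B$ of users, let $\mu_B$ be the law of $\sum_{k\in B}Z_k$. Write $\check\mu(x)=\mu(-x)$, and let $\mathbf 1_x$ be the point mass at $x$. Entropy $H$ is measured in nats. Fix $t\ge1$, and put
$$\gamma=1/(8t^2),\qquad r=\lceil(t+1)\log_2(2K+2)\rceil.$$

*Step 1: set aside a few users.* Build disjoint sets $B_1,\dots,B_r$ in turn. Start with $B_i=\emptyset$. While some unused user $k$ satisfies $H(\mu_{B_i}*\mu_k)-H(\mu_{B_i})>\gamma$, add that user to $B_i$.

Entropy is at most $\ln|G|$, so the union $D=\bigcup_iB_i$ satisfies
$$|D|\le8t^2r\ln|G|=o(K).$$
Let $V$ be the set of remaining users. For $k\in V$ and every $i$,
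$$\sum_x\mu_k(x)\,\mathrm{KL}\big(\mathbf 1_x*\mu_{B_i}\,\big\|\,\mu_k*\mu_{B_i}\big)=H(\mu_{B_i}*\mu_k)-H(\mu_{B_i})\le\gamma.$$
The inequalities of Pinsker and Jensen give
$$\sum_x\mu_k(x)\,\|\mathbf 1_x*\mu_{B_i}-\mu_k*\mu_{B_i}\|_1\le\sqrt{2\gamma}.$$
Translate the term indexed by $x$ by $-x$ and use the triangle inequality:
$$\|\mu_{B_i}*(\mathbf 1_0-\mu_k*\check\mu_k)\|_1\le\sqrt{2\gamma}=1/(2t).$$

For $J\subseteq V$ with $|J|\le t$, put $\Delta_J=\mathbf 1_0-\mu_J*\check\mu_J$. Telescoping over $k\in J$ gives $\|\mu_{B_i}*\Delta_J\|_1\le\frac12$. Convolving over $i=1,\dots,r$ gives
$$\|\mu_D*\Delta_J^{*r}\|_1\le2^{-r}.\tag{11}$$

*Step 2: insiders in $V$ learn almost nothing.* Let $\zeta$ be the difference between the laws of $\sum_{k\in V\setminus J}Z_k$ under two values of $\mathbf S_{V\setminus J}$. Since $Z$ is independent of $\mathbf S$, we have exactly
$$\zeta*\mu_D*\mu_J=0.$$
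So convolution with $\Delta_J$ leaves $\zeta*\mu_D$ unchanged. By (11),
$$\|\zeta*\mu_D\|_1=\|\zeta*\mu_D*\Delta_J^{*r}\|_1\le2^{1-r}.$$
Convolving with any conditional law of $\sum_{k\in J}Z_k$ cannot increase this norm.

Now regard the users in $D$ as internal randomness of a central mechanism for the users in $V$. We have shown that its answer $Y-\bar p|D|$ is $(t,2^{1-r})$-private.

*Step 3: pass to the limit.* Let $R_K=(A-Y)/\sqrt K$. It differs from the normalized error of the mechanism on $V$ by $\sum_{k\in D}(A_k-\bar p)/\sqrt K$, which tends to zero in $L^2$.

Fix $\theta>0$. Apply Lemma 1 to the $|V|=(1-o(1))K$ users in $V$, with $\tau=\theta/\sqrt K$. The last term of the lemma is at most $4/(2K+2)$, so
$$\limsup_K\big|Ee^{i\theta R_K}\big|\le e^{-\sigma_*^2\theta^2/2}+2\big(\theta/\sqrt{t+1}\big)^{t+1}.$$
The left side does not depend on $t$. Letting $t\to\infty$ removes the last term.

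Fatou's lemma in (10) now gives $\liminf E|R_K|\ge\sigma_*\sqrt{2/\pi}$. For the MSE, use $ER_K^2\ge2(1-\operatorname{Re}Ee^{i\theta R_K})/\theta^2$, and let $K\to\infty$ and then $\theta\to0$. ∎

## Appendix D: Proof of Theorem 5

Let $p=1/\sqrt5$ and $\varphi=(1+\sqrt5)/2$, so that $(1-p)/2=p/\varphi$. Take a binary secret with $\Pr(S=1)=\eta$, $p_0=0$ and $p_1=p$. Then $c^2=\eta^2p(1-p)$.

User $k$ sets $U_k=A_k$ if $S_k=1$, and otherwise draws $U_k\sim\mathrm{Bernoulli}(p)$. Thus $U_k$ is independent of $S_k$, and $A_k=S_kU_k$.

Define three symmetric laws on $\mathbb Z_5$. Each entry is the mass of a single point.

| | $0$ | $\pm1$ | $\pm2$ |
|---|---|---|---|
| $\mu$ | $p$ | $p/\varphi$ | $0$ |
| $\alpha$ | $0$ | $1/2$ | $0$ |
| $\alpha'$ | $1/\varphi$ | $0$ | $1/(2\varphi^2)$ |
| $\alpha*\mu=\alpha'*\mu$ | $p/\varphi$ | $p/2$ | $p/(2\varphi)$ |

The last row follows from $\varphi^2=\varphi+1$.

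*The mechanism.* Split the users into pairs, and give each pair its own copy of $\mathbb Z_5\times\mathbb Z_2\cong\mathbb Z_{10}$. A pair $(1,2)$ acts as follows.

- User 2 sends $0\in\mathbb Z_5$ if $U_2=1$, and a uniform element of $\{\pm1\}$ otherwise. This message has law $\mu$. User 2 sends $0$ in $\mathbb Z_2$.
- User 1 uses $U_1$ and fresh randomness to generate a bit $Q\ge U_1$ with $\Pr(Q=1)=p\varphi$, and sends $Q$ in $\mathbb Z_2$. Then $\Pr(U_1=1\mid Q=1)=1/\varphi$.
- If $S_1=Q=1$, user 1 sends $0\in\mathbb Z_5$ when $U_1=1$, and a uniform element of $\{\pm2\}$ when $U_1=0$. This message has law $\alpha'$. In all other cases, user 1 sends a sample from $\alpha$.

Let $T$ be the sum in $\mathbb Z_5$. The bit $Q$ is independent of $(S_1,S_2)$. Given $(Q,S_1,S_2)$, the law of $T$ is always $\alpha*\mu$. So the view $(Q,T)$ is independent of both secrets, and the mechanism is $0$-private.

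*The error.* By this independence, $E[A_k\mid Q,T]=\eta\,E[U_k\mid Q,T,S_k=1]$. Bayes' rule gives $E[A_1\mid Q,T]=\eta f_1$, where
$$f_1=Q\big(\mathbb 1\{T=0\}+2\varphi^{-2}\,\mathbb 1\{T=\pm1\}\big).$$
If $S_1=0$, then $U_2$ equals $f_2:=\mathbb 1\{T=\pm1\}$. Hence $E[A_2\mid Q,T]=\eta f_2+O(\eta^2)$.

Since $Q$ and $T$ are independent,
$$Ef_1=Ef_2=Ef_2^2=p,\qquad Ef_1^2=p^2(1+4\varphi^{-3}),\qquad Ef_1f_2=2p^2/\varphi.$$
It follows that
$$\operatorname{Var}(f_1+f_2)=2p(1-p)+g,\qquad g=\frac{5\sqrt5-11}5>0.$$

The estimate $E[A_1+A_2\mid Q,T]$ therefore has mean squared error
$$2\sigma^2:=2\sigma_0^2-\eta^2\big(2p(1-p)+g\big)+O(\eta^3)=2\sigma_*^2-g\eta^2+O(\eta^3).$$
Fix $\eta$ small enough that $\sigma<\sigma_*$, and let $Y$ be the sum of these estimates over all pairs. The errors of the pairs are i.i.d., bounded and centered. This gives the MSE, and the central limit theorem gives the EAE. ∎

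## Appendix E: Proof of Proposition 1

(a) Let $r_{k,s}=\Pr(A_k=1\mid Z_k,S_k=s)$, a function of $Z_k$. Since $Z_k$ is independent of $S_k$, we have $Er_{k,s}=p_s$ and
$$r_k:=\Pr(A_k=1\mid Z_k)=\sum_s\rho_sr_{k,s}.$$
The inequality $x(1-y)\ge(x-y)_+$ on $[0,1]^2$ gives
$$E\,r_k(1-r_k)\ge\sum_{s,s'}\rho_s\rho_{s'}(p_s-p_{s'})_+=\sigma_{\rm loc}^2.$$
Given all the messages, the $A_k$ are independent Bernoulli variables with means $r_k$. This proves the MSE bound. With $u=2\sin(\tau/2)$, it also gives
$$\big|Ee^{i\tau(A-Y)}\big|\le\prod_kE\sqrt{1-r_k(1-r_k)u^2}\le(1-\sigma_{\rm loc}^2u^2)^{K/2}.$$
Put $\tau=\theta/\sqrt K$ and apply Fatou's lemma in (10).

(b) Let $g_{k,s}$ be the multivariate generating function of user $k$'s histogram given $S_k=s$. Privacy says that $\prod_kg_{k,s_k}$ does not depend on $(s_1,\dots,s_K)$. Real formal power series form an integral domain. Changing one secret and cancelling the other factors gives $g_{k,s}=g_{k,s'}$.

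(c) Let $U$ be the randomized quantile of $A$ under its conditional law given $\mathbf S$. It is uniform on $[0,1]$ and independent of $\mathbf S$. With $\bar v=Ev_S$ and $\Phi$ the standard normal distribution function, release
$$Y=K\bar p+\sqrt{K\bar v}\,\Phi^{-1}(U).$$

For almost every sequence of secrets, the conditional law of $(A-\sum_kp_{S_k})/\sqrt K$ converges to $N(0,\bar v)$ weakly and in second moment. It therefore converges in quadratic Wasserstein distance, which the quantile coupling attains. By bounded convergence, $A-Y$ differs from $\sum_k(p_{S_k}-\bar p)$ by $o(\sqrt K)$ in $L^2$. The central limit theorem completes the proof. ∎
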